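# A Short Convergence Proof for Small-Step Stochastic Learning in Discrete Power Control Games With One Pure Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mobile users with finitely many power levels can learn which level to use from payoff feedback alone. The main theorem of Xing and Chandramouli asserts that their reward-inaction algorithm reaches a Nash equilibrium when the power control game has exactly one pure equilibrium. We give a short, self-contained proof for any number of users and levels. It assumes fixed path gains, positive initial probabilities, and a single-peaked bits-per-joule utility, which we verify for the standard binary modulations. The proof examines only the highest and lowest levels whose probabilities do not tend to zero. Like the original argument, it concerns the ordinary differential equation (ODE) of the algorithm. We then deduce that the algorithm itself converges with probability tending to one as the step size tends to zero. Examples show that the statement fails for arbitrary payoffs, for some boundary initial conditions, and as a probability-one statement at a fixed step size.

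**Index Terms**—Learning automata, Nash equilibrium, power control, replicator dynamics, single crossing.

## I. INTRODUCTION

A wireless terminal that raises its power improves its own link, but it drains its battery and interferes with the other terminals. This conflict was modeled as a noncooperative game, with utility measured in bits per joule, in [2] and [3]. Xing and Chandramouli [1] considered finitely many power levels and proposed a distributed algorithm, DSLPC-I, based on the learning automata of [4]. Their main result [1, Theorem 2] asserts convergence to a Nash equilibrium whenever there is exactly one pure equilibrium.

The argument in [1] passes to an ODE and claims that all users but one have a dominant strategy. It then applies an invariance argument and the stability results of [4]. The dominance claim can fail already with two users and three levels (Section V-A), so a different argument is needed.

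The shortest complete route that we know from the literature has three stages.

1. Show that the game has strategic complementarities. For related power control games, this was done in [3] and [5] after restricting the users to sufficiently high signal-to-interference ratios (SIRs).
2. Construct monotone best-reply maps and iterate them from the extreme profiles. An induction shows that iterated deletion of dominated strategies leaves only the equilibrium. This is the theorem of Milgrom and Roberts [6], in the ordinal form of Milgrom and Shannon [7].
3. Show, by another induction over the deletion rounds, that the ODE removes each deleted strategy. This is due to Nachbar [8] and Samuelson and Zhang [9]; see also [10, Appendix A] and its recent use in [11].

Louge [12] combines complementarities with iterated dominance in this way for continuous strategies. These works are the closest to ours, and once our Lemma 1 is known, they also yield the ODE theorem. The proof below is simpler in the following respects.

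- Complementarity follows in a few lines from the single peak of the utility, with no restriction on the SIR.
- Stages 2 and 3 are replaced by one observation: at the profile of highest surviving levels, nobody gains by lowering power. Both inductions, the deletion rounds, and the best-reply maps disappear.
- No theorem on supermodular games, invariant sets, stability, or weak convergence is invoked.

The individual tools are classical. The single crossing condition is from [7]. Logarithmic ratios of probabilities go back to Akin [13] and [8], and the set of strategies that do not die out is also considered in [9]. Our choice of a maximal profile is a finite form of Tarski's fixed point argument [14]. The passage from the ODE to the algorithm uses standard small-step and supermartingale ideas [15]–[17]. Our contribution is the direct argument that joins these tools. We do not treat the second algorithm of [1] or fading channels.

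Section II fixes notation, and Section III describes the power control game. Section IV proves convergence. Section V gives examples that delimit the theorem, and Section VI concludes.

## II. PRELIMINARIES ON AUTOMATA GAMES

There are $N$ players. Player $i$ has a finite set of actions $S_i$ and a utility $u_i(p)$, where $p=(p_i,p_{-i})$ is the action profile. A mixed strategy is a probability vector $x_i=(x_{ic})_{c\in S_i}$. We extend $u_i$ to mixed strategies by taking expectations over independent choices, and we identify a pure profile with the corresponding tuple of unit vectors. A mixed profile $x$ is *interior* if every $x_{ic}$ is positive.

*Definition 1:* An action is a *best reply* to $x_{-i}$ if it maximizes $u_i(\cdot,x_{-i})$. A profile is a *Nash equilibrium* if every action used with positive probability is a best reply. A pure equilibrium is *strict* if each player has only one best reply to it.

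## III. PROBLEM FORMULATION

### A. The Utility Function

In the power control game, $S_i$ is a finite set of positive power levels. Following [3], on which the model of [1] is based, let

$$
u_i(p)=\frac{LR}{M}\,\frac{f(s_ip_i)}{p_i},
\qquad
s_i=\frac{W}{R}\,\frac{h_i}{\sigma^2+\sum_{j\ne i}h_jp_j}. \tag{1}
$$

Here $L$ of the $M$ bits in a frame carry information, $R$ is the rate, $W$ the bandwidth, $\sigma^2$ the noise power, and $h_i$ a path gain. All are fixed and positive. The SIR of user $i$ is $s_ip_i$, and $f(\gamma)=(1-2P_e(\gamma))^M$, where $P_e<1/2$ is the bit error rate.

Put $g(\gamma)=f(\gamma)/\gamma$. Then $u_i=(LR/M)\,s_i\,g(s_ip_i)$, so $g$ gives the shape of the utility at fixed interference. We use only the single peak described in [1, Section III-A]:

**(U)** There is $\gamma^*\ge0$ such that, on $\gamma>0$, the function $g$ is strictly increasing for $\gamma\le\gamma^*$ and strictly decreasing for $\gamma\ge\gamma^*$.

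Condition (U) holds automatically for the standard binary modulations. For noncoherent FSK, the example in [1], and for DPSK, we have $P_e=\frac12e^{-z}$ with $z$ proportional to $\gamma$. For BPSK and coherent FSK, $P_e$ is the Gaussian tail $Q(z)$ with $z^2$ proportional to $\gamma$. In these two cases, $\gamma g'(\gamma)/g(\gamma)$ equals

$$
\frac{M}{\int_0^1e^{zv}\,dv}-1
\qquad\text{and}\qquad
\frac{M}{2\int_0^1e^{z^2(1-v^2)/2}\,dv}-1,
$$

respectively. Both decrease strictly to $-1$, which gives (U).

### B. Comparison of Two Power Levels

We order profiles coordinatewise. The next lemma says that more interference cannot reverse a preference for the higher of two levels.

*Lemma 1:* Under (U), for every user $i$ and all $c<d$ in $S_i$,

$$
\operatorname{sgn}\big[u_i(d,p_{-i})-u_i(c,p_{-i})\big]
\ \text{ is nondecreasing in } p_{-i}. \tag{2}
$$

*Proof:* The sign is that of $g(ds_i)-g(cs_i)$, and $s_i$ decreases as $p_{-i}$ increases. It therefore suffices to show that $g(cs)\ge g(ds)$ and $s'>s$ imply $g(cs')>g(ds')$. The first inequality forces $ds>\gamma^*$. If $cs'\ge\gamma^*$, the conclusion is immediate from (U). Otherwise,

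$$
g(cs')>g(cs)\ge g(ds)>g(ds'). \qquad\blacksquare
$$

## IV. CONVERGENCE OF DSLPC-I

### A. The Learning Algorithm

As in the analysis of [1], the utilities are normalized in advance to lie in $[0,1]$. Positive rescaling affects neither (2) nor the equilibria. Given a step size $b\in(0,1)$, the algorithm is the linear reward-inaction scheme of [4].

1. Fix initial probability vectors $X_i(0)$.
2. At time $k$, the users independently draw levels $a_i(k)$ from $X_i(k)$.
3. User $i$ receives $r_i(k)\in[0,1]$, whose mean given the past and $a(k)$ is $u_i(a(k))$. Exact feedback, $r_i(k)=u_i(a(k))$, is a special case.
4. With $e_c$ denoting the unit vector of level $c$, user $i$ sets

$$
X_i(k+1)=X_i(k)+b\,r_i(k)\big(e_{a_i(k)}-X_i(k)\big). \tag{3}
$$

Given the past, the mean increment in (3) is $bF(X(k))$, where $F$ is the vector field of the replicator equation

$$
\dot x_{ic}=F_{ic}(x)=x_{ic}\big[u_i(c,x_{-i})-u_i(x)\big]. \tag{4}
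$$

This is the ODE studied in [1]. It preserves the product of the probability simplices. Positive coordinates stay positive, and zero coordinates stay zero. Along an interior solution,

$$
\frac{d}{dt}\log\frac{x_{id}}{x_{ic}}=u_i(d,x_{-i})-u_i(c,x_{-i}). \tag{5}
$$

Since $x_{ic}\le1$, we have $x_{id}(t)\to0$ whenever the right side of (5) is eventually below a negative constant.

### B. Theoretical Analysis

We first record the ODE form of [1, Theorem 1]. It is well known [18] and is not needed later.

*Theorem 1:* In any finite game, if an interior solution of (4) converges, its limit is a Nash equilibrium.

*Proof:* If $d$ earns less than $c$ against the limit, then (5) gives $x_{id}(t)\to0$. ∎

Now fix an interior solution, not assumed to converge. Say that level $c$ of user $i$ *survives* if $x_{ic}(t)$ does not tend to zero. A profile survives if all its entries do. Each user has at least one surviving level.

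*Lemma 2:* In any finite game, if $u_i(c,p_{-i})>u_i(d,p_{-i})$ for every surviving $p_{-i}$, then $d$ does not survive.

*Proof:* There are finitely many profiles $p_{-i}$, and the total probability of those that do not survive tends to zero. Hence the right side of (5) is eventually below a negative constant. ∎

We can now prove the main theorem.

*Theorem 2:* Suppose that the power control game (1) satisfies (U) and has exactly one pure Nash equilibrium $p^*$. Then every interior solution of (4) converges to $p^*$, and $p^*$ is strict.

*Proof:* Call a pure profile *low* if no user gains by unilaterally lowering its power.

*Every low profile is at most $p^*$.* By finiteness, it suffices to show that any maximal low profile $q$ equals $p^*$. Suppose that some user $i$ had a best reply $d>q_i$ to $q_{-i}$. Then $(d,q_{-i})$ would be low: for user $i$ because $d$ is a best reply, and for the other users by (2). This contradicts maximality. So all best replies of each user $i$ are at most $q_i$. Since $q$ is low, $q_i$ is one of them. Hence $q=p^*$.

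*The profile $\bar p$ of highest surviving levels is low.* Otherwise, for some user $i$, a level $c<\bar p_i$ earns more than $\bar p_i$ against $\bar p_{-i}$. By (2), it earns more against every $p_{-i}\le\bar p_{-i}$, and so against every surviving profile. By Lemma 2, $\bar p_i$ does not survive, a contradiction.

Thus no level above $p_i^*$ survives. The first step also shows that no level above $p_i^*$ is a best reply to $p_{-i}^*$. Reversing the order of every $S_i$ preserves (2), so both statements hold for the levels below $p_i^*$ as well. Hence $x(t)\to p^*$, and $p^*$ is strict. ∎

*Remark 1 (other utilities):* The proof applies to any finite game with totally ordered action sets, property (2), and exactly one pure equilibrium.

The conclusion also holds in the case to which [1] seeks to reduce the theorem: arbitrary payoffs, exactly one pure equilibrium, and strictly dominant actions for $N-1$ players. Lemma 2 leaves those players only their dominant actions. Each best reply of the last player to these actions completes a pure equilibrium, so there is just one such reply. Lemma 2 removes the other actions.

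*Remark 2 (mixed equilibria):* We did not assume that mixed equilibria are absent. This follows from the proof. The only property of survival that we used is Lemma 2, which also holds if "surviving" means "used with positive probability in a given equilibrium." Thus $p^*$ is the only Nash equilibrium.

Approximation by an ODE controls only bounded time intervals. The following statement covers the whole run of the algorithm.

*Proposition 1:* Under the hypotheses of Theorem 2 or Remark 1, $p^*$ is asymptotically stable for (4). Moreover, for every fixed interior $X(0)$,

$$
\lim_{b\to0}\ \Pr\Big\{\lim_{k\to\infty}X(k)=p^*\Big\}=1.
$$

*Proof:* See the Appendix.

## V. EXAMPLES

The examples are not used in the proofs. The first locates the gap in [1], and the others explain the form of our statements.

### A. Uniqueness Does Not Give a Dominant Strategy

Take two users with levels $\{1,2,4\}$, $P_e=\frac12e^{-\gamma/2}$, $M=2$, $W/R=6$, and $h_1=h_2=\sigma^2=1$. Doubling one's power at SIR $\gamma$ multiplies the utility by $(1+e^{-\gamma/2})^2/2$. This is a gain exactly when $\gamma<2\ln(1+\sqrt2)\approx1.76$.

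Against levels $1,2,4$, the SIR at power $1$ is $3,\,2,\,1.2$, and at power $2$ it is $6,\,4,\,2.4$. The unique best replies are therefore $1,1,2$. Thus $(1,1)$ is the only pure equilibrium, but neither user has a dominant strategy.

### B. Arbitrary Payoffs Cannot Be Allowed

Read as a claim about all finite games, the ODE statement is false, even if there are no other equilibria, pure or mixed. This phenomenon is known from the work of Viossat [19], who adds a fourth action to rock-paper-scissors. The following variant can be checked directly.

Players 1 and 2 choose rock, paper, scissors, or $D$. Player 3 chooses $a_3\in\{0,1\}$. Action $D$ always pays $4a_3-2$. The other three actions pay the usual $1,0,-1$ against each other, with matrix $A$, and pay $0$ against $D$. Player 3 receives

$$
a_3\big(\tfrac25-\mathbf 1\{a_1=a_2\ne D\}\big).
$$

A common increasing affine map puts all payoffs in $[0,1]$ and only rescales time in (4).

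In any equilibrium, the event $a_1=a_2\ne D$ has probability at most $1/3$. Indeed, if neither player uses $D$ surely, their conditional strategies form an equilibrium of rock-paper-scissors and are uniform. So player 3 chooses $1$, and $(D,D,1)$ is the only equilibrium.

Now start players 1 and 2 at the same interior strategy, so that their strategies remain equal. Write this strategy as $(mz,1-m)$, where $z$ is the conditional distribution on the first three actions. Let $w$ be the probability of $a_3=1$. Equation (4) becomes

$$
\dot z_c=mz_c(Az)_c,\qquad
\dot m=m(1-m)(2-4w),\qquad
\dot w=w(1-w)\big(\tfrac25-m^2\|z\|_2^2\big).
$$

The columns of $A$ sum to zero, so $z_1z_2z_3$ is constant. Choose it to be $10^{-6}$. At every time some $z_c$ is then at most $0.01$, so $\|z\|_2^2\ge0.99^2/2>0.49$.

Start with $m>0.95$ and $w<1/2$. While these inequalities hold, $m$ increases and $w$ decreases, because $0.95^2\cdot0.49>2/5$. They therefore hold forever, and the solution stays away from the only equilibrium.

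### C. Boundary Initial Conditions

If $x_{ip_i^*}(0)=0$ for some $i$, this coordinate stays zero under both (3) and (4). By Remark 2, convergence to a Nash equilibrium is then impossible. In general, a boundary initial condition is an interior one for the game restricted to its support. Theorem 2 applies to that smaller game if it has exactly one pure equilibrium.

### D. Fixed Step Size

With exact feedback in the game (1), every reward is at least some $\rho>0$. From an interior start, any given pure profile $q$ is played forever with probability at least

$$
\prod_{k\ge0}\ \prod_{i=1}^N\Big[1-(1-b\rho)^k\big(1-X_{iq_i}(0)\big)\Big]>0.
$$

On this event, $X(k)\to q$. This is the familiar lock-in of reward-inaction schemes [16]. It shows that Proposition 1 cannot be improved to probability-one convergence at a fixed $b$.

## VI. CONCLUSION

With fixed gains and a single-peaked bits-per-joule utility, a unique pure equilibrium of the discrete power control game attracts every interior solution of the learning ODE. The highest surviving levels cannot lie above the equilibrium, and the lowest cannot lie below it. From any fixed interior start, the algorithm reaches the same limit with probability tending to one as its step size tends to zero.

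## APPENDIX: PROOF OF PROPOSITION 1

Let $V(x)=\sum_i(1-x_{ip_i^*})$. Since $p^*$ is strict, there are $\eta,\delta\in(0,1/2)$ such that, whenever $V(x)\le\eta$, each $p_i^*$ earns at least $2\delta$ more against $x_{-i}$ than any other action. For such $x$,

$$
\sum_iF_{ip_i^*}(x)
=\sum_i x_{ip_i^*}\sum_c x_{ic}\big[u_i(p_i^*,x_{-i})-u_i(c,x_{-i})\big]
\ge\delta V(x). \tag{6}
$$

Thus $\dot V\le-\delta V$ near $p^*$, which proves asymptotic stability.

*Reaching a neighborhood of $p^*$.* Let $x(t)$ solve (4) with $x(0)=X(0)$, and put $\Delta_k=X(k)-x(kb)$. The polynomial field $F$ is bounded and Lipschitz on the state space. Hence

$$
\Delta_{k+1}=\Delta_k+b\big[F(X(k))-F(x(kb))\big]+b\xi_k+O(b^2),
$$

where $\xi_k$ is bounded with conditional mean zero, and the remainder is deterministic and uniform in $k$. On squaring and taking expectations, the cross terms with $\xi_k$ vanish. Since $\Delta_k$ is bounded, there is a constant $C$, depending only on the game, such that

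$$
\mathbb E\|\Delta_{k+1}\|_2^2\le(1+Cb)\,\mathbb E\|\Delta_k\|_2^2+Cb^2.
$$

As $\Delta_0=0$, this gives $\mathbb E\|\Delta_k\|_2^2\le b\,e^{Ckb}$. Fix $T>0$ and set $n=\lfloor T/b\rfloor$. Then

$$
\mathbb E\,V(X(n))\to V(x(T))\qquad\text{as } b\to0. \tag{7}
$$

*Staying there.* Write $V_k=V(X(k))$, and let $\tau$ be the first $k\ge n$ with $V_k>\eta$. Because $V$ is affine, (6) gives

$$
\mathbb E[V_{k+1}\mid\text{past}]\le(1-b\delta)V_k
\qquad\text{on }\{n\le k<\tau\}.
$$

So $(V_{\min(k,\tau)})_{k\ge n}$ is a nonnegative supermartingale, and $\Pr\{\tau<\infty\}\le\mathbb EV_n/\eta$. The same inequality gives

$$
\mathbb E\big[V_k\mathbf 1\{\tau>k\}\big]\le(1-b\delta)^{k-n}\,\mathbb EV_n.
$$

The right side is summable over $k\ge n$, so $V_k\to0$ almost surely on $\{\tau=\infty\}$. Together with (7), this yields

$$
\limsup_{b\to0}\ \Pr\{X(k)\not\to p^*\}\le V(x(T))/\eta.
$$

By Theorem 2 or Remark 1, the right side tends to zero as $T\to\infty$. ∎
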